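# The Price of Stochastic Availability in Routing Bandits with Side-Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routing bandit, links are base-arms, paths are actions, and link failures determine the activation set. LP-based policies explore so that every link is observed, at a cost set by the value $w$ of a covering linear program. We show how far this cost can be improved. For every $\varepsilon>0$, we construct series-parallel networks of size polynomial in $w$ with two properties. On the intact network, and on every fixed subnetwork, regret $O(w^{\varepsilon}\sqrt T)$ is achievable, whereas earlier bounds give $O(\sqrt{wT})$. When random failures affect a fraction $\eta$ of the rounds, every policy can be forced to incur regret $\Omega(\sqrt{\eta wT})$ for $T\ge w/\eta$, and this term is tight. On the same network, the LP value is therefore almost irrelevant under any permanent outage and is the right complexity measure under stochastic availability. The main tool is an estimator for the value of an optimal stopping problem of horizon $k$ that reads only $O(\log^3k)$ rewards along any trajectory.

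## I. Introduction

A packet sent along a path reveals the delay of each link it crosses, and so carries information about every overlapping path. Buccapatnam et al. [2] exploit such side-observations with a linear program (LP) that finds the cheapest way to observe every base-arm. Soni, Ju, Eryilmaz and Shroff [1] extend this approach to *stochastic availability*, where the feasible actions are redrawn in every round. They prove a regret upper bound for their policy, UCB-LP-A, and apply it to social networks and to routing under link failures. They give no lower bound.

Two questions arise. Must a good policy pay for the LP value? Is random availability any harder than the worst permanent outage? For routing, we show that the answers are linked. A policy can avoid almost all of the LP cost under every permanent outage, and random failures bring the whole cost back.

Our contributions are the following.

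- We construct networks with LP value $w$, and a policy whose regret is $O(w^\varepsilon\sqrt T)$ on all of their subnetworks. Its average regret is small after it has seen a vanishing fraction of the links.
- We prove that random failures force regret $\Omega(\sqrt{wT})$ on these networks, even when the failure distribution is known. No network with equal path lengths and LP value $w$ has larger order of regret.
- We determine the minimax regret on these networks as a function of the outage probability, up to the factor $w^\varepsilon$. The bounds match up to constants once the outage term dominates.

## II. Related Works

**Side-Observation:** Routing with per-link feedback is a combinatorial semi-bandit. With $N$ links, paths of $B$ links and rewards scaled to $[0,1]$, the known gap-free bound is $O(\sqrt{NT/B})$ [3], and CombUCB1 attains it up to a logarithm [4]. On our networks this is $O(\sqrt{wT})$. The matching lower bounds in [3], [4] concern particular action sets. Independence of the links improves the gap-dependent coefficient of $\log T$ [5], but we know of no better published gap-free bound that applies to our networks.

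**Stochastic Availability:** Sleeping bandits were studied in [6]. For combinatorial actions with full information, Neu and Valko [7] obtain bounds under stochastic availability comparable to those for a fixed action set. The social network model of [1] behaves similarly. On an undirected graph with $K$ users and independence number $\alpha$, the layering argument of [8] gives $O(\sqrt{\alpha T\log(KT)})$ without using constant availability. The lower bound $\Omega(\sqrt{\alpha T})$ already holds when all users are available [9].

**Value Estimation:** Kong, Valiant and Brunskill [10] showed that estimating an optimal value can be cheaper than finding a good policy. We compound such a saving recursively. Our estimator borrows sparse sampling [11], entropy smoothing for planning [12], the local quadratic convergence of soft policy iteration [13], and Taylor truncation in the spirit of [14]. Chen and Goldberg [15] approximate optimal stopping with a nesting depth independent of the horizon, but they read whole trajectories. Our screening step adapts phased elimination [16].

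## III. Problem Formulation

### A. Side-information model

We use the routing model of [1]. A directed acyclic network has $N$ links, and every source–destination path has $B$ links. The delays $X_e(t)\in[0,1]$ are independent across links and i.i.d. over time. Choosing a path reveals the delays of its links and earns $1-\frac1B\sum_eX_e(t)$, where the sum is over those links. Its mean reward is thus the average of $\theta_e=1-\mathbb E X_e(t)$ along the path.

A *subnetwork* is the union of a nonempty set of paths. At each time, a subnetwork $G_t$ is drawn from a known distribution $\mathbf p$, independently of everything else, and is shown to the policy. The activation set consists of all paths contained in $G_t$.

### B. Objective

Let $\mu^*(G)$ be the largest mean reward of a path in $G$. A policy that chooses path $\phi(t)$ at time $t$ has expected regret
$$\mathbb E\sum_{t=1}^T\big(\mu^*(G_t)-\mu_{\phi(t)}\big).$$
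Let $R^*(\mathbf p,T)$ be the infimum over policies of the supremum of this quantity over delay distributions. We write $R^*(G,T)$ when $G_t=G$ at all times. Our lower bounds use only Bernoulli delays.

## IV. LP Value and Ladder Networks

Let $\mathcal K_a$ be the activation sets and $p_a$ their probabilities. Apart from a small positivity constraint, the LP of [1] is
$$w=\min_{\mathbf z\ge0}\sum_ap_a\sum_{j\in\mathcal K_a}z_{j,a}\qquad\text{s.t.}\qquad\sum_ap_a\sum_{j\in\mathcal K_a:\,e\in j}z_{j,a}\ge1\quad\forall e.$$
Summing the constraints gives $w\ge N/B$.

Fix an even integer $k$ larger than a suitable absolute constant, and put $d=k^{21k}$. Given a network $H$, define *ladders* as follows.

- $L_1(H)=H$.
- $L_{q+1}(H)$ consists of $d$ *stages* in series. Each stage has two parallel *options*. Its *exit* is a series of $d^{q-1}$ copies of $H$, and its *continuation* is a copy of $L_q(H)$.

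A copy of $L_q(H)$ in this recursion is a *segment of rank $q$*. We regard a segment of rank 1 as a single stage with an exit and no continuation. Our networks are
$$H_0=\text{one link},\qquad H_r=L_k(H_{r-1}).$$

Every path of $H_h$ has $B=d^{(k-1)h}$ links, and $N=k^hB$. Each link has an *address* $(q_h,\dots,q_1)\in[k]^h$, where $q_r$ is the rank of the segment whose exit contains it at recursion level $r$. The links with a given address form a path, and these $k^h$ paths partition the network. Hence, whenever the intact network has positive probability,
$$w=k^h,\qquad N\le w^{21k^2}.$$

A subnetwork of $H_r$ is a *pruned ladder*. Some options have been deleted along with everything inside them, and each remaining stage retains at least one option. Each remaining exit is a series of subnetworks of $H_{r-1}$.

A *route* $P$ picks one option in every stage that it reaches, and we identify it with its set of exits. Let $\omega_\ell$ be the fraction of the path length taken by exit $\ell$. These weights sum to 1 on each route and to at most $k$ over all exits. The exits of a pruned ladder can be covered by $k$ routes, since one route can take all exits of a given rank.

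Given numbers $x_\ell$ on the exits, put
$$\langle P,x\rangle=\sum_{\ell\in P}\omega_\ell x_\ell,\qquad F(x)=\max_P\langle P,x\rangle.$$
Then $F(x)$ is the value at the root of the optimal stopping recursion
$$V(a)=\operatorname{avg}_\sigma\max\{x_\sigma,V(c_\sigma)\}.\tag{1}$$
Here $\sigma$ ranges over the stages of segment $a$, $x_\sigma$ is the number on the exit of $\sigma$, and $c_\sigma$ is its continuation. Missing options are omitted. The *deficit* of an option is the maximum in (1) minus the value of that option.

## V. Screen-and-Probe Policy

### A. Probing Explained

Reading every exit of a ladder takes $k$ routes. Estimating its value takes far fewer.

Send $D$ routes, called *probes*, into the root. Each segment of rank at least 2 that receives a probe marks a uniformly random half of its stages as *inspected*. In an inspected stage, one probe takes the exit and the rest continue. In the other stages, all probes continue. If a stage has only one option, all probes take it.

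**Lemma 1.** *There is a number $D=O(\log^3k)$ such that every pruned ladder has an estimator $\hat F$, depending only on the marks and on the entries of $x$ on the $D$ probes, with*
$$\mathbb E|\hat F-F(x)|\le k^{-6}\qquad\text{for every }x\text{ with entries in }[0,1].$$

The estimator is constructed in Appendix D.

### B. Screen-and-Probe Explained

The procedure $\mathrm{SP}(G,n)$ sends exactly $n$ packets through a subnetwork $G$ of $H_r$ and returns an estimate of $\mu^*(G)$. Its error bound is $k^6$ times smaller than its bound on average regret. Because of this slack, the next level can screen all of its exits with a small share of its packets. It then divides its main budget among $D$ routes instead of $k$.

To *run* an exit with $m$ packets, apply $\mathrm{SP}(\cdot,m)$ simultaneously to its series components and average their outputs. An *$(m,g)$-query* of a route runs all of its exits simultaneously, $g$ times in succession, and returns the median output for each exit. It uses $gm$ packets. If several routes in one step contain the same exit, we keep the first estimate.

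Set $M=k^5$ and $g_0=k^3+1$, and let $g_1$ be the least odd integer that is at least $\max\{10,\log_2k\}$. Put
$$\Lambda=500\sqrt{Dg_1}=O(\log^2k),\qquad E_r=M\Lambda^r.$$

**Algorithm 1: $\mathrm{SP}(G,n)$ for a subnetwork $G$ of $H_r$**

1. If $r=0$, send all packets over the link and return the average reward. If $r\ge1$ and $n<M^2$, send them along any path and return 0.
2. Let $m=4^b$ be the largest power of 4 with $m\le n/M^2$. Set $s=16E_{r-1}/\sqrt m$.
3. *Screen.* For $i=b,b-1,\dots,0$, make an $(m/4^i,g_0)$-query of each of $k$ routes covering the remaining exits. Evaluate (1) on the estimates, and delete every option with deficit greater than $2\cdot3^is$.
4. Let $y$ be the estimates from phase $i=0$. For each remaining exit $\ell$, let $\kappa_\ell$ be the sum of the deficits of the options leading from the root to $\ell$, including $\ell$ itself. Set $o_\ell=y_\ell+\kappa_\ell-(2k+1)s$ and $W=(2k+2)s$.
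5. *Probe.* Draw $D$ probes in the remaining ladder. Make an $(m',g_1)$-query of each, where $m'=\lfloor n/(2Dg_1)\rfloor$, and call the estimates $Y_\ell$. Let $x_\ell$ be $(Y_\ell-o_\ell)/W$ clipped to $[0,1]$, and compute $\hat F$.
6. Spend the unused packets in a single run of any remaining route.
7. Return $F(y)-(2k+1)s+W\hat F$.

## VI. Theoretical Result

**Theorem 1.** *There is an absolute constant $C$ such that, for all $h,T\ge1$ and every subnetwork $G$ of $H_h$, the expected regret of $\mathrm{SP}(G,T)$ is at most*
$$k^{11}(C\log^2k)^h\sqrt T.$$

*Proof (Sketch).* Screening leaves only near-optimal routes and locates each exit value in a short interval. Lemma 1 then estimates the value of the ladder. Both the regret and the estimation error grow by $O(\sqrt{Dg_1})$ per level. See Appendix A for the full proof. ∎

**Theorem 2.** *Let $h\ge2$ and $0<\eta\le1/2$. There is a distribution $\mathbf p$ under which $H_h$ is intact with probability $1-\eta$ and, for all $T$,*
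$$R^*(\mathbf p,T)\ge\tfrac1{64}\min\big\{\eta T,\sqrt{\eta wT/k}\big\}.$$
*Also, $R^*(H_h,T)\ge\sqrt T/32$.*

*Proof (Sketch).* An outage confines the packet to a random chain of parallel pairs of links. The policy must learn every such chain, and learning them between outages is expensive. See Appendix B. ∎

**Theorem 3 (Baseline).** *Consider any network of Section III and any collection of activation sets with total probability at most $\eta\le1$. There is a policy whose expected regret in the rounds with those sets is $O(\min\{\eta T,\sqrt{\eta TN/B}\})$. In particular, $R^*(\mathbf p,T)=O(\sqrt{wT})$.*

*Proof (Sketch).* This is a routine optimistic analysis, with horizon-dependent bonuses as in MOSS [17]. See Appendix C. ∎

Let $R^*_\eta(T)$ be the supremum of $R^*(\mathbf p,T)$ over all $\mathbf p$ that give probability at least $1-\eta$ to a single subnetwork of $H_h$.

**Corollary 1.** *For every $\varepsilon>0$ there are $k$ and $c_1,c_2>0$ such that, for all $h\ge2$, $T\ge1$ and $\eta\in[0,1/2]$,*
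$$c_1\Big(\sqrt T+\min\{\eta T,\sqrt{\eta wT}\}\Big)\le R^*_\eta(T)\le c_2\Big(w^\varepsilon\sqrt T+\min\{\eta T,\sqrt{\eta wT}\}\Big).$$

*Proof.* Choose $k$ with $C\log^2k\le k^\varepsilon$. The lower bound follows from Theorem 2. For the upper bound, run $\mathrm{SP}(G,T)$ in the rounds with the most likely subnetwork $G$. Stopping it early cannot increase its regret. Apply Theorem 3 to the other rounds. ∎

For $T\ge w$, random failures thus multiply the regret of the worst permanent outage by $\Omega(w^{1/2-\varepsilon})$, which is polynomial in the size of the network. Rare failures already suffice. If $\eta\ge w^{2\varepsilon-1}$ and $T\ge w/\eta$, the minimax regret is $\Theta(\sqrt{\eta wT})$.

The results also measure the cost of observing every link. On the intact network, UCB-LP-A needs at least $w$ rounds to reach its first elimination, and CombUCB1 needs as many to initialize. A policy that ignores the observed delays for $T$ rounds has regret at least $T/2$ on some instance. To see this, give mean reward 1 to the links with $q_h=k$ and 0 to the rest, or the reverse. In contrast, Algorithm 1 has regret $o(T)$ at $T=w^{3\varepsilon}$, when it has seen at most a fraction $w^{3\varepsilon-1}$ of the links.

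## VII. Conclusion and Future Work

On ladder networks, the dependence of minimax regret on the LP value can be almost entirely removed under fixed availability, and it cannot be improved under stochastic availability. The constants are very large, so the construction is a statement about limits rather than a practical policy. It concerns gap-free regret and does not determine the best gap-dependent coefficient of $\log T$.

Our failures are correlated, as the model of [1] permits. It remains open whether independent, identically distributed link failures can cause a comparable loss. It is also open whether the factor $w^\varepsilon$ can be made polylogarithmic on networks of polynomial size.

## Appendix A: Proof of Theorem 1

We prove by induction on $r$ that $\mathrm{SP}(G,n)$, with output $\hat\mu$, satisfies
$$\mathbb E[\text{regret}]\le k^6E_r\sqrt n,\qquad\mathbb E|\hat\mu-\mu^*(G)|\le E_r/\sqrt n.\tag{2}$$
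The theorem follows because $k^6E_h=k^{11}\Lambda^h$.

The case $r=0$ is immediate. If $n<M^2$, the regret is at most $n\le M\sqrt n$ and the error is at most $1\le M/\sqrt n$.

Assume now that $r\ge1$ and $n\ge M^2$. Write $E=E_{r-1}$, $R=k^6E$ and $s'=16E/\sqrt{m'}$. The definitions of $m$ and $m'$ give
$$s\le32ME/\sqrt n,\qquad s'\le32\sqrt{Dg_1}\,E/\sqrt n.\tag{3}$$
Screening uses at most $2kg_0m\le n/2$ packets and probing uses at most $n/2$, so the algorithm is well defined.

Let $\mu_\ell$ be the best average of $\theta$ along a path through exit $\ell$. The *gap* of a route $P$ is $\mu^*(G)-\langle P,\mu\rangle$.

### 1) Queries

Averaging (2) over series components shows that a run with $u$ packets has expected error at most $E/\sqrt u$. It also shows that a $(u,g)$-query of a route with gap $\Gamma$ has expected regret at most
$$gu\Gamma+gR\sqrt u.\tag{4}$$
The $g$ runs are independent, and the median is inaccurate only if at least half of them are. For $\lambda\ge1$ and $g\ge10$, Markov's inequality therefore gives
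$$\mathbb P\big(|\text{median}-\mu_\ell|>16\lambda E/\sqrt u\big)\le2^g(16\lambda)^{-g/2}\le2^{-g}\lambda^{-5}.\tag{5}$$
Both bounds hold conditionally on the past.

### 2) Screening

Let $Z_i$ be the largest estimation error in phase $i$. There are at most $d^k$ exits, and $2^{g_0}\ge d^kM$ for large $k$. By (5), $\mathbb P(Z_i>\lambda2^is)\le M^{-1}\lambda^{-5}$ for $\lambda\ge1$. Integrating this tail gives
$$\mathbb EZ_i\le2^{i+1}s,\qquad\mathbb E\big[Z_i\mathbf 1\{Z_i>3^is\}\big]\le\frac{5\cdot2^is}{4M}\Big(\frac23\Big)^{4i}\le\frac{2s}{M}2^{-i}.\tag{6}$$

If $Z_i\le3^is$, all option values in (1) are estimated to within $3^is$. Only strictly inferior options are then deleted, and the true value of the ladder is unchanged. In every case the empirically best route survives, so the true value drops by at most $2Z_i$. By (6), the total drop $\delta$ over all phases satisfies
$$\mathbb E\delta\le8s/M.\tag{7}$$

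Define $y$ and $\kappa$ in each phase as in Step 4. Induction on (1) shows that every surviving route $P$ satisfies
$$\langle P,y+\kappa\rangle=F(y),\qquad0\le\kappa_\ell\le2k3^is.\tag{8}$$
The value $F(y)$ is the same before and after the deletions. The largest gap $\Gamma_i$ among routes surviving phase $i$ is therefore at most $\delta+2k3^is+2Z_i$, and
$$\mathbb E\Gamma_i\le3k\,3^is.\tag{9}$$
This also holds for the largest initial gap, denoted $\Gamma_{b+1}$, since $1\le16E=2^bs$.

### 3) Regret

By (4) and (9), the expected regret of screening is at most
$$kg_0\sum_{i\ge0}\big(m4^{-i}\cdot3k\,3^{i+1}s+R\sqrt m\,2^{-i}\big)=kg_0\sqrt m\,(576kE+2R)\le R\sqrt n.$$
The last step uses $576kE\le R$, $3kg_0\le M$ and $\sqrt m\le\sqrt n/M$.

By (3), (4) and (9), Steps 5 and 6 cost at most
$$n\,\mathbb E\Gamma_0+Dg_1R\sqrt{m'}+R\sqrt n\le\big(96+\sqrt{Dg_1}+1\big)R\sqrt n.$$
The total is at most $\Lambda R\sqrt n$, which is the first part of (2).

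### 4) Estimation error

Condition on the screening, and let $F$ refer to the remaining ladder. Given the marks, the estimates $Y_\ell$ are independent, because distinct exits have disjoint links. The law of each estimate does not depend on the marks. We may therefore define $Y_\ell$ for *all* remaining exits, independently of the marks, and regard the probes as revealing some of these values. Lemma 1 then applies conditionally on $Y$.

Let $\bar Y_\ell=o_\ell+Wx_\ell$. This is the projection of $Y_\ell$ onto $[o_\ell,o_\ell+W]$. By (8), that interval contains $[y_\ell-s,y_\ell+s]$, so
$$|\bar Y_\ell-\mu_\ell|\le|Y_\ell-\mu_\ell|+(Z_0-s)_+.$$
Also by (8), $F(\bar Y)=F(y)-(2k+1)s+WF(x)$. Lemma 1 gives
$$\mathbb E|\hat\mu-F(\bar Y)|\le Wk^{-6}\le3s/M.$$

Since the weights on each route sum to 1,
$$|F(\bar Y)-F(\mu)|\le(Z_0-s)_++s'+\sum_\ell\omega_\ell\big(|Y_\ell-\mu_\ell|-s'\big)_+.$$
By (5), the last sum has expectation at most $k2^{-g_1}s'\le s'$. By (6), $\mathbb E(Z_0-s)_+\le2s/M$. Finally, $\mu^*(G)-F(\mu)=\delta$. Combining these bounds with (7) and (3),
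$$\mathbb E|\hat\mu-\mu^*(G)|\le\frac{13s}M+2s'\le\big(416+64\sqrt{Dg_1}\big)\frac E{\sqrt n}\le\frac{\Lambda E}{\sqrt n}.$$
This completes the induction. ∎

## Appendix B: Proof of Theorem 2

We use Assouad's method. Fix $(q_h,\dots,q_2)$ with $q_h<k$. The links with this address prefix and $q_1\in\{1,2\}$ form a *chain* of $B$ pairs of parallel links. There are $A=(k-1)k^{h-2}\ge w/(2k)$ such chains, and they share no links. Let $\mathbf p$ give probability $\eta/A$ to each chain and $1-\eta$ to the intact network.

Set $\Delta=\frac18\min\{1,\sqrt{A/(\eta T)}\}$. In each pair, give the first link $\theta_e=\frac12\pm\Delta$ with an independent uniform sign, and give the second $\theta_e=\frac12$. Set $\theta_e=1$ on links with $q_h=k$, and $\theta_e=0$ on all remaining links. Fix a policy, and let $\bar R$ be its expected regret averaged over the signs.

Let $n_e$ be the expected number of observations of a first link $e$, also averaged over the signs. In an intact round the optimal reward is 1, so each such observation costs at least $1/(4B)$. An outage round yields at most $B$ such observations. Summing over the $AB$ first links,
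$$\sum_en_e\le B(\eta T+4\bar R).\tag{10}$$

Let $\mathbb P_\pm$ be the laws of the history given the sign of $e$. The Bernoulli divergence satisfies $\mathrm{kl}(\frac12\pm\Delta,\frac12\mp\Delta)\le16\Delta^2$. By the chain rule and convexity, the smaller of the two divergences between $\mathbb P_+$ and $\mathbb P_-$ is at most $16\Delta^2n_e$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt{8n_e}$.

In each round, the chain of $e$ is drawn with probability $\eta/A$, independently of the past and of the signs. The policy then takes the worse link of this pair with probability at least $(1-\Delta\sqrt{8n_e})/2$, at cost $\Delta/B$. Summing over pairs and rounds, and using (10) with Jensen's inequality,
$$\bar R\ge\frac{\eta T\Delta}2\Big(1-\Delta\sqrt{8(\eta T+4\bar R)/A}\Big).$$
If $\bar R>\eta T/4$, the claim holds. Otherwise the bracket is at least $1/2$, and
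$$\bar R\ge\tfrac1{32}\min\{\eta T,\sqrt{A\eta T}\},$$
which also gives the claim.

For the second statement, keep the network intact. Use the random signs on one chain with $\Delta=1/(8\sqrt T)$, and set $\theta_e=0$ elsewhere. At each position along the path, failing to use the better link of the pair costs at least $\Delta/B$. Since $n_e\le T$, the same testing bound gives
$$\bar R\ge\frac{T\Delta}2\big(1-\Delta\sqrt{8T}\big)\ge\frac{\sqrt T}{32}.\qquad∎$$

## Appendix C: Proof of Theorem 3

The bound $\eta T$ is trivial, so assume $\nu:=\eta TB/N\ge1$. Put $\gamma=\nu^{-1/2}$ and $\beta_i=\nu^{1/4}2^{-3i/4}$. Use only observations from the rounds in question.

An unobserved link has index 1. A link with at least $2^i$ and fewer than $2^{i+1}$ observations has index $\theta_e+\xi_i+\beta_i$, where $\theta_e+\xi_i$ is the mean of its first $2^i$ observed values of $1-X_e$. The policy plays an available path with the largest total index.

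Draw the successive observations of each link in advance. We have $\mathbb E\xi_i^4\le4^{-i}$, and hence $\mathbb E(|\xi_i|-u)_+\le4^{-i}u^{-3}$ for $u>0$.

The largest amount by which the index of a link ever falls below $\theta_e$ has expectation at most
$$\gamma+\sum_{2^i\le\nu}4^{-i}\beta_i^{-3}+\sum_{2^i>\nu}4^{-i}\gamma^{-3}=O(\gamma).$$
When $2^i>\nu$, we have $\beta_i\le\gamma$. The excess of the index over $\theta_e+2\gamma$, summed over all uses of the link, therefore has expectation at most
$$1+\sum_{2^i\le\nu}2^i(2^{-i/2}+\beta_i)+\sum_{2^i>\nu}2^{-i}\gamma^{-3}=O(\sqrt\nu).$$

The regret in a round is at most the average shortfall of the indices on an optimal path plus their average excess over $\theta$ on the chosen path. The optimal path is determined by the activation set, which is independent of the observations drawn in advance. The total is
$$O\big(\eta T\gamma+(N/B)\sqrt\nu\big)=O\big(\sqrt{\eta TN/B}\big).\qquad∎$$

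## Appendix D: Supplementary Material

This appendix proves Lemma 1. Fix a pruned ladder and a vector $x$ with entries in $[0,1]$. Norms are maxima over segments.

For $0<\tau\le1$, define $V_\tau$ by replacing the maximum in (1) with
$$\tau\ln\big(e^{x_\sigma/\tau}+e^{V_\tau(c_\sigma)/\tau}\big),$$
again omitting missing options. Put $V_0=V$.

A *rule* $\pi$ gives each stage an exit probability $\pi_\sigma$. This probability is 0 if the exit is missing and 1 if the continuation is missing. In the linear formulas below, quantities attached to a missing option are 0. With $\mathsf h$ the binary entropy in nats, define
$$\rho_\sigma=\pi_\sigma x_\sigma+\tau\mathsf h(\pi_\sigma)\in[0,2],\qquad Q(a)=\operatorname{avg}_\sigma\big[\rho_\sigma+(1-\pi_\sigma)Q(c_\sigma)\big].$$

**Lemma 2.** *(i) $\|V_\tau-V_{\tau'}\|\le|\tau-\tau'|\ln k$.*

*(ii) Suppose $\|U-V_\tau\|\le\tau/2$. At stages with two options, let $\pi_\sigma=\big(1+e^{(U(c_\sigma)-x_\sigma)/\tau}\big)^{-1}$. Then $\|Q-V_\tau\|\le\tau/4$.*

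*Proof.* Let $\pi^*$ be the rule in (ii) with $U=V_\tau$. For every rule $\pi$, the Gibbs variational identity gives
$$V_\tau(a)=\operatorname{avg}_\sigma\big[\rho_\sigma+(1-\pi_\sigma)V_\tau(c_\sigma)+\tau\,\mathrm{kl}(\pi_\sigma,\pi^*_\sigma)\big].\tag{11}$$
Thus $V_\tau=\max_\pi Q$, and this also holds at $\tau=0$.

For fixed $\pi$, the value $Q(a)$ is affine in $\tau$. At rank $q$ its slope lies in $[0,\ln q]$, by induction from $\mathsf h(u)+(1-u)\ln(q-1)\le\ln q$. This proves (i).

For (ii), the log-odds of $\pi^*_\sigma$ exceed those of $\pi_\sigma$ by some $u$ with $|u|\le1/2$. Hence
$$\mathrm{kl}(\pi_\sigma,\pi^*_\sigma)=\ln(1-\pi_\sigma+\pi_\sigma e^u)-\pi_\sigma u\le\pi_\sigma(e^u-1-u)\le\pi_\sigma/4.$$
The divergence is zero at stages with one option. By (11),
$$0\le(V_\tau-Q)(a)\le\operatorname{avg}_\sigma\big[\pi_\sigma\tau/4+(1-\pi_\sigma)(V_\tau-Q)(c_\sigma)\big].$$
Induction on the rank finishes the proof. ∎

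Evaluating $Q$ directly requires the exit and the continuation of the same stage, which would consume one probe at every rank. The next lemma shows that this joint information is needed only logarithmically many times. Write $\bar\pi=\operatorname{avg}_\sigma\pi_\sigma$ for the average over the stages of the segment at hand.

**Lemma 3.** *For any rule, set $Q^{(0)}=0$ and, for $j\ge1$,*
$$Q^{(j)}(a)=\operatorname{avg}_\sigma\rho_\sigma+(1-\bar\pi)\operatorname{avg}_\sigma Q^{(j)}(c_\sigma)-\operatorname{avg}_\sigma\big[(\pi_\sigma-\bar\pi)Q^{(j-1)}(c_\sigma)\big].\tag{12}$$
*Then $\|Q^{(j)}\|\le7k$ and $\|Q^{(j)}-Q\|\le7k\,2^{-j/2}$.*

*Proof.* Define polynomials in a complex variable $z$ by
$$Q_z(a)=\operatorname{avg}_\sigma\Big[\rho_\sigma+\big(1-\bar\pi-z(\pi_\sigma-\bar\pi)\big)Q_z(c_\sigma)\Big].$$
At $z=1$ this is $Q$. Comparing coefficients shows that $Q^{(j)}$ is the sum of the coefficients of degree less than $j$.

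For $|z|\le\sqrt2$,
$$\operatorname{avg}_\sigma\big|1-\bar\pi-z(\pi_\sigma-\bar\pi)\big|^2=(1-\bar\pi)^2+|z|^2\operatorname{avg}_\sigma(\pi_\sigma-\bar\pi)^2\le(1-\bar\pi)^2+2\bar\pi(1-\bar\pi)\le1.$$
By Cauchy–Schwarz and induction on the rank, $|Q_z(a)|\le2k$ on this disc. Cauchy's estimate bounds the coefficient of $z^i$ by $2k\,2^{-i/2}$. Summing the geometric series gives both claims. ∎

**Proof of Lemma 1.**

*1) The exact computation.* Let $\tau_i=\big(1-\frac1{16\ln k}\big)^i$. Let $I=O(\log^2k)$ be the first index with $\tau_I\le k^{-7}$. Put $J=\lceil2\log_2(112k^8)\rceil$ and $D=IJ$.

Let $U_0$ be $V_{\tau_0}$ computed with every entry of $x$ replaced by $1/2$. It does not depend on $x$, and $\|U_0-V_{\tau_0}\|\le\tau_0/2$. For $i<I$, form the rule of Lemma 2(ii) from $U_i$ and $\tau_i$, and let $U_{i+1}$ be its iterate $Q^{(J)}$.

If $\|U_i-V_{\tau_i}\|\le\tau_i/2$, then Lemmas 2 and 3 give
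$$\|U_{i+1}-V_{\tau_{i+1}}\|\le\frac{\tau_i}{16}+\frac{\tau_i}4+\frac{\tau_i}{16}\le\frac{\tau_{i+1}}2.$$
By induction and Lemma 2(i),
$$\|U_I-V\|\le k^{-7}\big(\tfrac12+\ln k\big)\le k^{-6}/2.\tag{13}$$

List the iterates $Q^{(1)},\dots,Q^{(J)}$ of the successive rules as $f_1,\dots,f_D$. Then $f_D=U_I$ and $\|f_n\|\le7k$. If $f_n$ is the $j$-th iterate of its rule, (12) reads
$$f_n(a)=A_1-A_3+A_2A_4+(1-A_2)A_5,\tag{14}$$
where $A_1,\dots,A_5$ are the averages over $\sigma$ of
$$\rho_\sigma,\qquad\pi_\sigma,\qquad\pi_\sigma Q^{(j-1)}(c_\sigma),\qquad Q^{(j-1)}(c_\sigma),\qquad f_n(c_\sigma).$$
Apart from known quantities, the first four summands depend only on $x_\sigma$ and $f_1(c_\sigma),\dots,f_{n-1}(c_\sigma)$. The fifth does not depend on $x_\sigma$.

*2) The sampled computation.* A segment that receives $n$ probes estimates $f_1,\dots,f_n$ at that segment. At rank 1, it reads its exit and knows these values exactly.

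At a higher rank, each inspected stage supplies its exit value and estimates of $f_1,\dots,f_{n-1}$ at its continuation. Every other stage supplies estimates of $f_1,\dots,f_n$ at its continuation. For each index up to $n$, estimate $A_1,\dots,A_4$ by averaging over the inspected half, and $A_5$ by averaging over the other half. Substitute these estimates in (14), and clip the result to $[-7k,7k]$. Let $\hat F$ be the resulting estimate of $f_D$ at the root.

*3) The sampling error.* Let $\epsilon_q$ be the largest expected absolute error of an estimate at rank $q$, over all segments, indices and numbers of received probes. Then $\epsilon_1=0$.

Every temperature used to form a rule exceeds $k^{-7}$. As functions of $U=U_i(c_\sigma)\in[-7k,7k]$,
$$\Big|\frac{\partial\pi_\sigma}{\partial U}\Big|\le\frac{k^7}4,\qquad\Big|\frac{\partial\rho_\sigma}{\partial U}\Big|=\frac{\pi_\sigma(1-\pi_\sigma)|U|}{\tau_i}\le\frac{7k^8}4.$$
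Conditionally on the marks of the current segment, each of the five summands therefore has expected error at most $3k^8\epsilon_{q-1}$.

The true summands are bounded by $7k$. Averaging over a random half of the stages adds expected error at most $7k\sqrt{2/d}\le10k/\sqrt d$.

Both $A_2$ and its estimate lie in $[0,1]$, and $|A_4|,|A_5|\le7k$. Hence (14) multiplies the expected error by at most $14k+4\le18k$, and clipping cannot increase it. For large $k$,
$$\epsilon_q\le18k\big(3k^8\epsilon_{q-1}+10k/\sqrt d\big)\le k^{10}\big(\epsilon_{q-1}+d^{-1/2}\big).$$
It follows that $\epsilon_k\le k^{10k}d^{-1/2}=k^{-k/2}\le k^{-6}/2$. Together with (13), this gives $\mathbb E|\hat F-F(x)|\le k^{-6}$. ∎
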